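# Sharp bounds for ε-optimal step offers in an electricity market with an arbitrary market distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a generator offering into a uniform price market against a random nonincreasing residual demand. Anderson and Xu showed that the profit available under an ideal sharing rule can be approached under any sharing rule, provided that the market distribution function is smooth away from finitely many prices. We extend this result to every distribution of residual demand. The profit function need only be continuous, quasi-concave along the lines on which ties occur, and monotone along certain tied boundary lines. We then bound the loss from being restricted to $K$ steps, assuming convex costs with marginal cost between zero and the price cap. For a generator without contracts and with greatest possible operating profit $V$, the loss is at most $V/N(K)\le V/(2K)$, where $N(K)$ is the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $K$. Over this class of costs the constant is best possible for every $K$. We also determine the exact worst case when the ideal expected profit is given. A contract not exceeding capacity costs one extra step, with $V$ suitably redefined. For each fixed cost function the worst loss is asymptotic to $V/(8K)$.

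**Key words.** electricity markets, market distribution function, sharing rule, ε-optimal supply function, step offers, renewal function

**AMS subject classifications.** 90C15, 91B26, 49J45

## 1. Introduction

In a wholesale electricity pool each generator states how much power it will supply at each price, and all dispatched power is paid the price at which supply meets demand. The generator has to commit itself before it knows the demand or the offers of its competitors. Market rules usually require the offer to be a step function, with a small number of steps and with prices in whole cents. Since the competitors also use steps, two generators may offer at the same price, and a sharing rule then divides the dispatch between them.

The supply function model of Klemperer and Meyer [11] treats offers as smooth curves. Anderson and Philpott [1] studied the problem of a single generator through the *market distribution function* $\psi(q,p)$, the probability that an offer of $q$ at price $p$ is not fully dispatched. Anderson and Xu [2] gave further optimality conditions for smooth $\psi$. In [3] they allowed $\psi$ to jump at finitely many known prices and to be continuously differentiable elsewhere, with profit strictly concave in quantity. They proved that an optimal curve exists if ties are resolved in the generator's favor. Their main result [3, Theorem 4.1] is that undercutting or overcutting this curve by $\delta$ at each of the special prices gives, as $\delta\to0$, the supremum of profit under any sharing rule.

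This theorem gives no rate, and the curve it produces still has to be converted into steps. The conversion is not a formality. If a rival is known to offer at \$40, then one step at \$39.99 deals with that rival. But if the rival may use any of a thousand prices, then a generator with ten steps cannot undercut them all. What is needed is a bound that does not depend on the number of discontinuities or on the smoothness of $\psi$ between them.

Several authors have studied restrictions on the number of steps. Optimality conditions appear in [1], and Neame, Philpott, and Pritchard [13] give a dynamic programming method for a price taker. In smooth models the loss from using $K$ steps is of order $K^{-2}$; see Chao and Wilson [5] for priority service and Kastl [10] for divisible good auctions. Holmberg, Newbery, and Ralph [7] give conditions under which stepped equilibria converge to continuous ones. Hübner and Hug [8] bound a price taker's loss from a limited number of package bids by a Wasserstein distance. Rounding to a price grid, with a separate bid allowed for each unit, is used by Potfer et al. [14]. We know of no earlier sharp bound for a generator that influences the price and faces an arbitrary distribution.

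In this paper we first remove the assumptions on $\psi$ from the existence and approximation results of [3]. We then obtain sharp rates when costs are convex and marginal costs lie between zero and the price cap. Suppose that there is no contract, and let $V$ be the greatest operating profit possible in any outcome. Whatever the distribution and the sharing rule, the loss from using $K=1,2,3,\dots$ steps is at most

$$\frac{V}{e},\qquad \frac{V}{e^2-e},\qquad \frac{V}{e^3-2e^2+e/2},\qquad\dots,$$

and none of these constants can be improved. For ten steps the bound is about $0.0484V$. If the ideal expected operating profit is $\mu>0$, the loss is also at most $\mu\ln(1+V/\mu)/K$, so a high price cap enters only through a logarithm. We give corresponding bounds with contracts and with price and quantity ticks. For any one cost function the worst loss is asymptotic to $V/(8K)$, so the order $K^{-2}$ does not survive without smoothness.

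The ideal sharing rule and the use of undercutting and overcutting come from [3]. Related ideas in game theory are the endogenous sharing rules of Simon and Zame [15] and the invariance to tie-breaking shown by Jackson and Swinkels [9]. Our method reduces the choice of steps to rounding a random profit down to one of $K$ levels. With one level this is the familiar problem of a posted price. There the constant $1/e$ is found in Bergemann and Schlag [4], and sharp bounds in terms of the mean and range in Elmachtoub, Gupta, and Hamilton [6]. We solve the problem for every $K$ by combining the standard device of a random shift with a delay equation.

We begin with the model and the existence result (section 2), and then prove the approximation theorem for general profit functions (section 3). Next we construct the step offers (section 4) and show that the bounds are sharp (section 5). An example follows (section 6).

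## 2. Problem formulation and preliminaries

Let $q_M>0$ be the generator's capacity and $p_M>0$ the price cap, and put $B=[0,q_M]\times[0,p_M]$. The profit from a dispatch $q$ at price $p$ is $R(q,p)$, where $R$ is continuous on $B$. For points of the plane, $z\le z'$ means weak inequality in both coordinates and $z\ll z'$ means strict inequality in both.

### 2.1. Offers and residual demand

An *offer* is a nondecreasing right-continuous function $S:[0,p_M]\to[0,q_M]$, with the convention $S(0-)=0$. We identify it with the curve

$$\mathbf s=\{(q,p)\in B: S(p-)\le q\le S(p)\}.$$

The set $\Lambda$ of offers thus consists of the continuous monotone curves in $B$ from the origin to the top edge. A *section* of $\mathbf s$ is a maximal nondegenerate horizontal or vertical segment. We write $\Lambda_K$ for the step functions with at most $K$ jumps, counting a jump at price zero if $S(0)>0$.

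The *residual demand* is a random nonincreasing right-continuous function $X:[0,p_M]\to[-\infty,\infty)$, together with a random number $X(0-)\ge\max\{0,X(0)\}$. We set $X(p_M)=-\infty$, which expresses that demand is rationed at the cap. If demand is $D$ and the other generators offer $S_B$, then $X=D-S_B$ below the cap and $X(0-)=D(0)$. No assumption is made on the distribution of $X$. Let

$$\mathbf d=\{(q,p)\in\mathbb R\times[0,p_M]:X(p)\le q\le X(p-)\}.$$

This set is closed, and monotonicity gives the property that we use most often:

$$\text{there are no points } z,z'\in\mathbf d \text{ with } z\ll z'. \tag{2.1}$$

**Lemma 2.1.** *For every offer and every realization, $\mathbf s\cap\mathbf d$ is a point or a closed horizontal or vertical segment.*

*Proof.* Let $p$ be the least price with $S(p)\ge X(p)$. Then $S(p-)\le X(p-)$, so the intervals $[S(p-),S(p)]$ and $[X(p),X(p-)]$ meet. Hence the intersection is nonempty. Its points are totally ordered, and by (2.1) any two share a coordinate. They therefore lie on one horizontal or vertical line, and both curves contain the segment between any two of them. ∎

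### 2.2. Sharing rules and existence of an optimal solution

A market rule selects a point of $\mathbf s\cap\mathbf d$. The selection may be random and may depend on all the offers. This covers the feasible sharing rules of [3], and also any rule for fixing the price when it is not determined. Under every rule the expected profit lies between

$$v^-(\mathbf s)=\mathbb E\min_{\mathbf s\cap\mathbf d}R\qquad\text{and}\qquad v^+(\mathbf s)=\mathbb E\max_{\mathbf s\cap\mathbf d}R .$$

The second of these is the profit under the ideal rule. We define

$$v^*=\sup_{\Lambda}v^+,\qquad u_K=\sup_{\Lambda_K}v^-,\qquad \bar u_K=\sup_{\Lambda_K}v^+ .$$

An offer with $v^-\ge v^*-\varepsilon$ is ε-optimal under all rules at once. We call $v^*-u_K$ the *loss* from using $K$ steps.

**Theorem 2.2 (existence).** *There is an offer $\mathbf s^*$ with $v^+(\mathbf s^*)=v^*$.*

*Proof.* The set $\Lambda$ is compact in the Hausdorff metric [2]; see also [3, Lemma 2.11]. Suppose that $\mathbf s_n\to\mathbf s$. Every limit point of a sequence $z_n\in\mathbf s_n\cap\mathbf d$ belongs to $\mathbf s\cap\mathbf d$. Thus $\limsup_n\max_{\mathbf s_n\cap\mathbf d}R\le\max_{\mathbf s\cap\mathbf d}R$ in each realization. Since $R$ is bounded, Fatou's lemma shows that $v^+$ is upper semicontinuous. ∎

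## 3. Approximate optimality for a general profit function

Call a horizontal or vertical line *tied* if, with positive probability, $\mathbf d\cap B$ contains a nondegenerate segment of it.

**Assumption 3.1.** $R$ is quasi-concave along every tied line. If the bottom edge or the left edge of $B$ is tied, then $R$ is nonincreasing along it. If the right edge is tied, then $R$ is nondecreasing along it.

This holds in the setting of [3]. There $R$ is concave in $q$ and the rivals' steps are at positive prices. No vertical line is tied, because the residual demand at a given price has no atoms in $[0,q_M]$.

A curve that is strictly increasing in both coordinates meets $\mathbf d$ in exactly one point, so its profit does not depend on the market rule.

**Lemma 3.2.** *Under Assumption 3.1, for every $\mathbf s\in\Lambda$ there are strictly increasing polygonal offers $\mathbf s_n$ with $v^-(\mathbf s_n)\to v^+(\mathbf s)$.*

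*Proof.* If $\mathbf s$ has a section on the top edge, cut it off at a point maximizing $R$ on that section. This does not change $v^+(\mathbf s)$, because whenever $\mathbf d$ contains a point of the top edge it contains all points to the left of it.

Give each section $I$ a *mark* $m(I)\in I$. For a section on the bottom or left edge, the mark is the origin. For a section on the top or right edge, it is the end point of $\mathbf s$. For any other section, it is a maximizer of $R$ on $I$. By Assumption 3.1 and the cut just made, $m(I)$ maximizes $R$ on $I$ whenever $I$ lies on a tied line.

Enumerate the sections, of which there are countably many. Choose distinct points $z_i=(q_i,p_i)$, $0\le i\le l$, in order along $\mathbf s$. They should include both ends and the marks of the first $n$ sections, and consecutive points should be at most $1/n$ apart.

For each price $p$ that occurs among these points, choose an index $k(p)$ with $p_{k(p)}=p$. We take $k(0)=0$ and $k(p_M)=l$, and we take the index of the mark if a horizontal section at price $p$ has its mark among the $z_i$. Define $j(q)$ for quantities in the same way, with $j(0)=0$, and with $j(q_M)=l$ if $q_M$ occurs. Put

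$$z_i'=\bigl(q_i+\eta\,(i-j(q_i)),\ p_i+\eta\,(i-k(p_i))\bigr).$$

For sufficiently small $\eta\in(0,1/(nl))$, these points lie in $B$ and increase strictly in both coordinates. The first is the origin and the last is on the top edge. Let $\mathbf s_n$ be the polygon through them. Then $\mathbf s_n\to\mathbf s$. Moreover, for each section $I$ and all large $n$, the curve $\mathbf s_n$ meets the line containing $I$ at a point $m_n$, and $m_n\to m(I)$.

Let $x_n$ be the point of $\mathbf s_n\cap\mathbf d$. Its limit points lie in $\mathbf s\cap\mathbf d$. Almost surely this set is either a single point, in which case $x_n$ converges to it, or a segment $[a,b]$ of a section $I$ on a tied line.

In the second case suppose that a limit point of $x_n$ lies strictly before both $m(I)$ and $b$ on $I$. Along a subsequence, $x_n$ then precedes $m_n$ on the strictly increasing curve $\mathbf s_n$. It follows that $x_n\ll b$ for large $n$, contrary to (2.1). Similarly, no limit point lies strictly after both $m(I)$ and $a$. Hence $x_n$ converges to the point of $[a,b]$ nearest to $m(I)$. By quasi-concavity this point maximizes $R$ on $[a,b]$. Dominated convergence completes the proof. ∎

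Let $\omega$ be the modulus of continuity of $R$ for the distance $|q-q'|/q_M+|p-p'|/p_M$. Since $B$ is compact and convex, $\omega$ is continuous.

**Theorem 3.3.** *Under Assumption 3.1, for every $K\ge1$,*

$$v^*-u_K\le\omega(2/K).$$

*In particular, the supremum of expected profit equals $v^*$ under every market rule.*

*Proof.* Let $\mathbf s$ be strictly increasing, and let $x$ be its random intersection with $\mathbf d$. The curve has length at most $2$, and the law of $x$ has countably many atoms. So, given $\eta>0$, we can divide $\mathbf s$ into $K$ arcs of length at most $2/K+\eta$ at points that are not atoms. Replace each arc by a horizontal segment followed by a vertical one. This gives $\mathbf t\in\Lambda_K$.

Almost surely $x$ is not a division point. Each division point $z$ then satisfies $z\ll x$ or $x\ll z$. By (2.1), all of $\mathbf t\cap\mathbf d$ lies in the rectangle spanned by the arc containing $x$. Thus $v^-(\mathbf t)\ge v^-(\mathbf s)-\omega(2/K+\eta)$. Let $\eta\to0$ and apply Lemma 3.2 to $\mathbf s^*$. ∎

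Theorems 2.2 and 3.3 extend the existence of an ideal optimum and the equality of optimal values in [3, Corollary 2.14 and Theorem 4.1]. The tied prices may now be dense, and demand may have atoms or be inelastic.

## 4. Construction of step offers through undercutting and overcutting

We now specialize to the usual profit function of a generator with cost $C$ and a contract for a quantity $Q$ at strike price $f$.

**Assumption 4.1.** $R(q,p)=pq-C(q)+Q(f-p)$, where $0\le Q\le q_M$ and $C(q)=C(0)+\int_0^qC'(u)\,du$, with $C'$ nondecreasing and taking values in $[0,p_M]$.

This implies Assumption 3.1 for every distribution. The profit $R_0=R(Q,p)$ does not depend on $p$, and we measure profit from this level:

$$G(q,p)=R(q,p)-R_0=\int_Q^q\bigl(p-C'(u)\bigr)\,du .$$

Put

$$V_-=G(0,0),\qquad V_+=G(q_M,p_M),\qquad V=V_-+V_+,\qquad \mu=v^*-R_0 .$$

Then $0\le\mu\le V\le p_Mq_M$. We ignore the trivial case $V=0$. When $Q=0$ we have $V_-=0$, and $V$ is the greatest possible operating profit.

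### 4.1. Modifying the optimal curve

Choose $c\in[0,p_M]$ with $C'\le c$ on $(0,Q)$ and $C'\ge c$ on $(Q,q_M)$, and write $o=(Q,c)$. Then

$$G(q,p)\le(q-Q)(p-c). \tag{4.1}$$

So $G(z)>0$ implies $z\gg o$ or $z\ll o$. Define the subsets of $B$

$$W_+=\{(q,p)\ge o: C'\le p\text{ on }(Q,q)\},\qquad W_-=\{(q,p)\le o: C'\ge p\text{ on }(q,Q)\}.$$

If $y\le y'$ belong to $W_+$, then the path from $y$ to $y'$ that goes first vertically and then horizontally stays in $W_+$, and $G$ is nondecreasing along it. The same holds in $W_-$ when $y\ge y'$. In particular $G\ge0$ on both sets.

**Lemma 4.2.** *There is a continuous monotone curve $\tilde{\mathbf s}\subset W_-\cup W_+$ from the origin through $o$ to $(q_M,p_M)$ with the following property. For each $z\in\mathbf s^*$ with $G(z)>0$, there is $\tilde z\in\tilde{\mathbf s}$ such that $G(\tilde z)\ge G(z)$ and either $o\le\tilde z\le z$ or $z\le\tilde z\le o$.*

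*Proof.* Let $S_0(p)=\sup\{q\le q_M:C'\le p\text{ on }(0,q)\}$ be the marginal cost offer, which maximizes $G(\cdot,p)$. Let $\tilde S$ be the pointwise median of $S^*$, $S_0$, and $Q$, where $S^*$ is the supply function of $\mathbf s^*$. Then $Q\le\tilde S\le S_0$ for $p\ge c$, and $S_0\le\tilde S\le Q$ for $p<c$. So the curve of $\tilde S$, continued along the top edge, passes through $o$ and lies in $W_-\cup W_+$.

For $z=(q,p)$, take $\tilde z=(\operatorname{median}\{q,S_0(p),Q\},p)$. This point is on $\tilde{\mathbf s}$ because the median is monotone in each argument. Its quantity is $\min\{q,S_0(p)\}$ if $z\gg o$, and $\max\{q,S_0(p)\}$ if $z\ll o$. In both cases it lies between $q$ and $S_0(p)$, so concavity gives $G(\tilde z)\ge G(z)$. ∎

### 4.2. Undercutting and overcutting on a grid

Fix ticks $\delta_q,\delta_p>0$. A *grid offer* is a step offer whose quantities are multiples of $\delta_q$ and whose jump prices are multiples of $\delta_p$. Put

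$$\Delta=p_M\delta_q+q_M\delta_p .$$

If two points of $B$ differ by at most one tick in each coordinate, their values of $G$ differ by at most $\Delta$.

**Lemma 4.3.** *For every step offer $\mathbf t$ there is a grid offer $\mathbf t^\#$ such that the following hold in every realization, for all $x\in\mathbf t^\#\cap\mathbf d$, all $w\in\mathbf t$, and all $z\in\mathbf d\cap B$ with $G(z)>\Delta$:*

(i) $G(x)\ge\min_{\mathbf t}G-\Delta$;

(ii) *if $z\gg o$ and $w\le z$, then* $G(x)\ge\min\{G(y):y\in\mathbf t,\ y\ge w\}-\Delta$;

(iii) *if $z\ll o$ and $w\ge z$, then* $G(x)\ge\min\{G(y):y\in\mathbf t,\ y\le w\}-\Delta$.

*Statement (i) holds whether or not such a point $z$ exists. The number of jumps of $\mathbf t^\#$ is at most one more than the number of jumps of $\mathbf t$ at positive prices. If $Q=0$, then $\mathbf t^\#$ has no more jumps than $\mathbf t$.*

*Proof.* Let $o_0$ be the greatest grid point with $o_0\le o$. Define a map $\rho$ one coordinate at a time. It fixes the coordinate of $o_0$, and it moves any other value to the next grid value strictly in the direction of that coordinate. Thus $\rho$ undercuts high prices and overcuts low ones. It is nondecreasing and moves each coordinate by at most one tick.

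Apply $\rho$ to the corners and end points of $\mathbf t$, and join consecutive images by segments. Join the origin to $\rho(0,0)$ by going vertically and then horizontally. Continue vertically from the last image to the cap. This defines $\mathbf t^\#$.

The added horizontal segment is at the same price as the image of any jump of $\mathbf t$ at price zero, and it is absent when $Q=0$. This gives the count of jumps. Linear interpolation along the segments shows that each point of $\mathbf t^\#$ is within one tick, in each coordinate, of a point of $\mathbf t$. This proves (i). In the same way, $\rho(w)\in\mathbf t^\#$, and each point of $\mathbf t^\#$ after (before) $\rho(w)$ is within one tick of a point of $\mathbf t$ at or after (at or before) $w$.

In case (ii) we have $z\gg o_0$ and $w\le z$, so $\rho(w)\ll z$. By (2.1), $x$ lies after $\rho(w)$, as required. In case (iii), write $z=(q,p)$. Then (4.1) and $G(z)>\Delta$ give $Q-q>\delta_q$ and $c-p>\delta_p$. Hence $z\ll o_0$ and $\rho(w)\gg z$, so $x$ lies before $\rho(w)$. ∎

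### 4.3. Choosing the profit levels

For $\alpha>0$, define $N_\alpha(\theta)=0$ for $\theta<0$ and

$$N_\alpha(\theta)=1+\frac1\alpha\int_{\theta-1}^{\theta}N_\alpha(u)\,du\qquad(\theta\ge0). \tag{4.2}$$

Equivalently, $N_\alpha$ is continuous on $[0,\infty)$, $N_\alpha(0)=1$, and

$$\alpha N_\alpha'(\theta)=N_\alpha(\theta)-N_\alpha(\theta-1)\qquad(\theta>0,\ \theta\ne1). \tag{4.3}$$

Differentiation verifies the formula

$$N_\alpha(\theta)=\sum_{j=0}^{\lfloor\theta\rfloor}\frac1{j!}\Bigl(\frac{j-\theta}{\alpha}\Bigr)^je^{(\theta-j)/\alpha}. \tag{4.4}$$

The function is strictly increasing on $[0,\infty)$, since (4.3) rules out a first zero of its derivative. For $\alpha=1$, equation (4.2) is the classical renewal equation for the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $\theta$. Thus $N_1$ is the function $N$ of the abstract.

**Lemma 4.4.** *For $a,b,\theta\ge0$ we have $N_1(\theta)\ge2\theta$ and $N_1(a+b)\le N_1(a)+N_1(b)$. If $\gamma>0$ and $\alpha=(1-e^{-\gamma})/\gamma$, then*

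$$N_\alpha(\theta)\ge\frac{\alpha}{1-\alpha}\,(e^{\gamma\theta}-1).$$

*Proof.* Suppose that a locally bounded function $w$ satisfies (4.2) for $\theta\ge0$ and is nonpositive on $[-1,0)$. The positive part $g$ of $w-N_\alpha$ satisfies $g(\theta)\le\alpha^{-1}\int_0^\theta g$. By Gronwall's inequality, $w\le N_\alpha$. Apply this to $2\theta$ and to $N_1(a+\theta)-N_1(a)$ with $\alpha=1$, and to $\alpha(e^{\gamma\theta}-1)/(1-\alpha)$ with the stated $\alpha$. ∎

For a finite set $A\subset[0,\infty)$ and $r\ge0$, let $\lfloor r\rfloor_A$ be the greatest element of $A\cup\{0\}$ not exceeding $r$. Let $U$ be uniform on $(0,1)$, fix $\varepsilon>0$ and $\kappa\ge0$, and consider the random set

$$A=\{\varepsilon N_\alpha(\theta):\theta\in(U+\mathbb Z)\cap(0,\kappa)\}.$$

If $r=\varepsilon N_\alpha(\theta)$ with $0\le\theta\le\kappa$, the last point of $U+\mathbb Z$ below $\theta$ is uniform on $(\theta-1,\theta)$. Hence (4.2) gives

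$$\mathbb E_U\lfloor r\rfloor_A=\varepsilon\int_{\theta-1}^\theta N_\alpha(u)\,du=\alpha(r-\varepsilon). \tag{4.5}$$

For $0\le r<\varepsilon$ we trivially have $\lfloor r\rfloor_A\ge\alpha(r-\varepsilon)$.

In the rest of this section, $k=K$ if $Q=0$ and $k=K-1$ if $Q>0$, and we suppose that $k\ge1$.

**Lemma 4.5.** *Let $\alpha,\varepsilon>0$ and $\kappa_+,\kappa_-\ge0$ satisfy $\kappa_++\kappa_-\le k$ and $V_\pm\le\varepsilon N_\alpha(\kappa_\pm)$. Then some grid offer in $\Lambda_K$ has*

$$v^-\ge R_0+\alpha(\mu-\varepsilon)-2\Delta .$$

*Proof.* Let $z$ be the first point of $\mathbf s^*\cap\mathbf d$ that maximizes $G$ there. Put $Y=G(z)$, so that $\mathbb EY=\mu$. Take $U$ independent of the market, and set

$$\begin{aligned}A_+&=\{\varepsilon N_\alpha(\theta):\theta\in(U+\mathbb Z)\cap(0,\kappa_+)\}\cap(0,V_+],\\ A_-&=\{\varepsilon N_\alpha(-\theta):\theta\in(U+\mathbb Z)\cap(-\kappa_-,0)\}\cap(0,V_-].\end{aligned}$$

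The interval $(-\kappa_-,\kappa_+)$ contains at most $k$ points of $U+\mathbb Z$, so $|A_+|+|A_-|\le k$.

Define $Y'=0$ if $Y\le0$. If $Y>0$, define $Y'=\lfloor Y\rfloor_{A_+}$ when $z\gg o$, and $Y'=\lfloor Y\rfloor_{A_-}$ when $z\ll o$. In these two cases $Y\le V_+$ and $Y\le V_-$, respectively. By (4.5) and its reflection, $\mathbb E_UY'\ge\alpha(Y-\varepsilon)$ in every realization. We may therefore fix a value of $U$ for which $\mathbb EY'\ge\alpha(\mu-\varepsilon)$.

For $a\in A_+\cup\{0\}$, let $w_a$ be the first point of $\tilde{\mathbf s}$ with $G=a$ as we move upward from $o$. Starting at $w_0=o$, visit these points in order, each time moving vertically and then horizontally. From the last one, go vertically to the cap. Do the same downward from $o$ with the levels $A_-$, finishing vertically to price zero and then horizontally to the origin.

The resulting step offer $\mathbf t$ lies in $W_-\cup W_+$, and $G$ is nondecreasing as we move along it away from $o$. It has at most $k$ jumps at positive prices, and at most $k$ in all when $Q=0$. So $\mathbf t^\#\in\Lambda_K$.

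Let $x\in\mathbf t^\#\cap\mathbf d$. If $Y>\Delta$ and $z\gg o$, Lemma 4.2 gives $w_{Y'}\le\tilde z\le z$. Lemma 4.3(ii) then gives $G(x)\ge Y'-\Delta$. If $Y>\Delta$ and $z\ll o$, the same bound follows from Lemma 4.3(iii). If $Y\le\Delta$, Lemma 4.3(i) gives $G(x)\ge-\Delta\ge Y'-2\Delta$. Taking expectations completes the proof. ∎

### 4.4. The main result

For $0\le\xi\le1$, define

$$F_K(\xi)=\sup_{\alpha>0}\ \alpha\Bigl(\xi-\frac1{N_\alpha(K)}\Bigr).$$

**Theorem 4.6.** *Under Assumption 4.1, the following hold for every distribution of residual demand.*

(a) *For any ticks, some grid offer in $\Lambda_K$ has $v^-\ge v^*-V/N_1(k)-2\Delta$. Consequently*

$$v^*-u_K\le\frac V{N_1(k)}\le\frac V{2k}.$$

(b) *If $Q=0$, then $u_K-R_0\ge V\,F_K(\mu/V)$.*

(c) *Let $\kappa=K$ if $Q=0$, and $\kappa=(K-1)/2$ if $Q>0$. If $\mu>0$, then*

$$v^*-u_K\le\frac\mu\kappa\,\ln\Bigl(1+\frac V\mu\Bigr).$$

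*Proof.* We apply Lemma 4.5 three times. The statements about $u_K$ follow by letting the ticks tend to zero.

*Part* (a). Take $\alpha=1$ and $\varepsilon=V/N_1(k)$. Let $\kappa_\pm$ be the least $\theta\ge0$ with $\varepsilon N_1(\theta)\ge V_\pm$. Each is at most $k$. If both are positive, then Lemma 4.4 gives

$$N_1(\kappa_++\kappa_-)\le N_1(\kappa_+)+N_1(\kappa_-)=V/\varepsilon=N_1(k).$$

So $\kappa_++\kappa_-\le k$ in every case, and Lemma 4.5 applies.

*Part* (b). For each $\alpha$, take $\kappa_+=K$, $\kappa_-=0$, and $\varepsilon=V/N_\alpha(K)$.

*Part* (c). Take $\kappa_+=\kappa$, with $\kappa_-=0$ if $Q=0$ and $\kappa_-=\kappa$ otherwise. Put

$$\gamma=\kappa^{-1}\ln(1+V/\mu),\qquad \alpha=(1-e^{-\gamma})/\gamma,\qquad \varepsilon=V/N_\alpha(\kappa).$$

Lemma 4.4 gives $\alpha\varepsilon\le(1-\alpha)\mu$. The loss is therefore at most $(1-\alpha)\mu+\alpha\varepsilon\le2(1-\alpha)\mu$. Finally, $1-\alpha\le\gamma/2$. ∎

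Because the bound does not depend on the distribution, it remains valid when the rivals randomize over the same grid. Anderson and Xu [3, section 6] asked about ε-equilibria in step offers. The next result gives an answer in mixed strategies.

**Corollary 4.7.** *Suppose that finitely many generators each satisfy Assumption 4.1, and that demand is a random continuous nonincreasing function with $D(0)\ge0$. Fix a market rule, ticks, and $K\ge2$. There is a profile of mixed strategies, using only grid offers with at most $K$ steps, from which generator $i$ cannot gain more than $V_i/N_1(K-1)+2\Delta_i$ by deviating to any offer whatever.*

*Proof.* The game restricted to these grid offers is finite, so it has a mixed equilibrium [12]. The demand and the rivals' strategies define a random residual demand for generator $i$. No deviation earns more than the corresponding $v^*$. The equilibrium payoff is at least the payoff of the grid offer in Theorem 4.6(a). ∎

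## 5. Sharpness of the bounds

### 5.1. The exact constant for each number of steps

We first find a distribution for which the randomly shifted levels of section 4.3 are optimal. Fix $\alpha>0$ and an integer $K\ge1$, and write $N$ for $N_\alpha$ in this subsection. Let $\Theta\in[0,K]$ satisfy

$$\Pr(\Theta\ge\theta)=\frac{N(K-\theta)}{N(K)}\qquad(0\le\theta\le K),$$

and put $Y_\alpha=N(\Theta)/N(K)$. The only atom of $Y_\alpha$ is at its greatest value, $1$.

**Lemma 5.1.** *Every set $A$ of at most $K$ levels satisfies*

$$\mathbb E\lfloor Y_\alpha\rfloor_A\le\alpha\Bigl(\mathbb EY_\alpha-\frac1{N(K)}\Bigr).$$

*As $\alpha$ varies, $\mathbb EY_\alpha$ takes every value in $(0,1)$.*

*Proof.* Levels above $1$ may be discarded, and levels below $1/N(K)$ may be raised to that value. So we may take the levels to be $N(\theta_i)/N(K)$, where $0\le\theta_1<\dots<\theta_n\le K$ and $n\le K$. With any $\theta_0<0$,

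$$N(K)^2\,\mathbb E\lfloor Y_\alpha\rfloor_A=\sum_{i=1}^n\bigl(N(\theta_i)-N(\theta_{i-1})\bigr)N(K-\theta_i). \tag{5.1}$$

Define the nondecreasing function

$$\phi(b)=\int_{(-\infty,b]}N(K-1-u)\,dN(u),$$

where the Stieltjes measure $dN$ has a unit atom at zero. For $a<b$ and $0\le b\le K$,

$$\bigl(N(b)-N(a)\bigr)N(K-b)-\phi(b)+\phi(a)=\int_{(a,b]}\bigl[N(K-b)-N(K-1-u)\bigr]\,dN(u). \tag{5.2}$$

The integrand is nonnegative for $u\ge b-1$ and nonpositive for $u\le b-1$. So (5.2) is at most its value $\lambda(b)$ at $a=b-1$.

The function $\lambda$ is continuous on $[0,K]$, because the jumps of $N(b-1)$ and $\phi(b-1)$ at $b=1$ cancel. At a noninteger $b$,

$$\lambda'(b)=N'(b)\bigl(N(K-b)-N(K-1-b)\bigr)-\bigl(N(b)-N(b-1)\bigr)N'(K-b),$$

which vanishes by (4.3). Hence $\lambda$ is the positive constant $N(K)-N(K-1)$. Summing (5.2) shows that (5.1) is at most $K\lambda+\phi(K)$.

For every $U\in(0,1)$, equality holds when $n=K$ and $\theta_i=U+i-1$, since $\phi$ is constant beyond $K-1$. All these sets of levels are therefore optimal. Their common value equals its average over $U$, and by (4.5) with $\varepsilon=1/N(K)$ this average is $\alpha(\mathbb EY_\alpha-1/N(K))$.

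For the last assertion, observe that

$$\mathbb EY_\alpha=\frac1{N(K)}+\frac1{N(K)^2}\int_0^KN'(\theta)N(K-\theta)\,d\theta$$

is continuous in $\alpha$. As $\alpha\to\infty$ we have $N(K)\to1$, so the mean tends to $1$. By (4.3), $\alpha N'(\theta)\le N(\theta)\le e^{\theta/\alpha}$, so the integral is at most $Ke^{K/\alpha}/\alpha$. By (4.4), $N(K)e^{-K/\alpha}\to1$ as $\alpha\to0$. Hence the mean tends to $0$ as $\alpha\to0$. ∎

**Theorem 5.2.** *Fix $K\ge1$. For each $\xi\in(0,1)$ there is a sequence of markets satisfying Assumption 4.1, with $Q=0$, along which*

$$\frac\mu V\to\xi\qquad\text{and}\qquad\frac{\bar u_K-R_0}{V}\to F_K(\xi).$$

*There is also such a sequence along which $(v^*-\bar u_K)/V\to1/N_1(K)$. Thus, for $Q=0$, the bounds in Theorem 4.6(a) and (b) are best possible, even under the ideal rule.*

*Proof.* Choose $\alpha$ with $\mathbb EY_\alpha=\xi$. For $L>0$, take $p_M=1$, $q_M=e^L$, $C(0)=0$, and $C'(q)=\max\{0,1-1/q\}$. Then $R_0=0$ and $V=L+1$.

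Put $T=LY_\alpha$ and $P=1-e^{-T}$. Let the residual demand be $q_M+1$ at prices below $P$ and $-\infty$ from $P$ on, so that the generator is a price taker at price $P$. We have

$$G(e^u,P)=1+u-e^{u-T}\quad(0\le u\le L),\qquad G(q,P)\le1\quad(q\le1).$$

The marginal cost offer earns $T$, which is the maximum possible, in each realization. So $\mu=L\xi$.

Consider any offer in $\Lambda_K$ under the ideal rule. Almost surely its dispatch is zero or one of at most $K$ positive values. This is clear if the single atom of $P$ is not a jump price. If it is a jump price, then at most $K-1$ jumps lie below it, and the atom contributes one further value.

Let $\ell=\ln(L+1)$. Let $A$ consist of the numbers $(u-\ell)/L$ for those dispatch values $e^u$ with $u>\ell$. A dispatch of at most $e^\ell$ earns at most $1+\ell$. A dispatch $e^u$ with $\ell<u\le T+\ell$ earns at most $1+u\le1+\ell+L\lfloor Y_\alpha\rfloor_A$. A dispatch $e^u$ with $u>T+\ell$ earns at most $1+L-(L+1)=0$. Lemma 5.1 now gives

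$$\bar u_K\le1+\ell+L\,\alpha\Bigl(\xi-\frac1{N_\alpha(K)}\Bigr). \tag{5.3}$$

Divide by $V$ and let $L\to\infty$. The upper limit is at most $F_K(\xi)$, and Theorem 4.6(b) shows that the lower limit is at least $F_K(\xi)$. For the second assertion, take $\alpha=1$ and $\xi=\mathbb EY_1$ in (5.3), and compare with Theorem 4.6(a). ∎

### 5.2. A fixed cost function

The cost function in Theorem 5.2 varies along the sequence. If it is held fixed and $K$ increases, the worst loss still has order $1/K$, but the constant is smaller by a factor of four.

**Theorem 5.3.** *Fix a profit function satisfying Assumption 4.1, and put $M=p_Mq_M$.*

(a) *For every distribution and every $K\ge3$,*

$$v^*-u_K\le\frac V{8K}+O\bigl(MK^{-4/3}\bigr),$$

*with an absolute implied constant.*

(b) *There is a distribution for which $v^*-\bar u_K\ge V/(8K+8)$ for all $K\ge1$.*

*Proof. Part* (a). Put $\beta=K^{-1/3}$. On $\tilde{\mathbf s}$ define

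$$\sigma(q,p)=\pm G(q,p)+\beta\bigl(p_M(q-Q)+q_M(p-c)\bigr),$$

with the plus sign after $o$ and the minus sign before it. This function is continuous and strictly increasing along the curve, with total increase $V+2\beta M$.

Let $h=(V+2\beta M)/(2K-5)$. Divide $\tilde{\mathbf s}$ at $o$ and at the points where $\sigma\in h(U+\mathbb Z)$. This gives at most $2K-3$ arcs. Replace the arcs alternately by a horizontal-then-vertical path and a vertical-then-horizontal path, choosing the first type by a fair coin. Adjacent horizontal segments merge, so the resulting offer $\mathbf t$ has at most $K-1$ jumps. Hence $\mathbf t^\#\in\Lambda_K$.

The sides $a$ and $b$ of the rectangle spanned by an arc satisfy $\beta(p_Ma+q_Mb)\le h$. Its area is therefore at most

$$\chi=\frac{h^2}{4\beta^2M}.$$

Consider such a rectangle after $o$. Its upper right corner is in $W_+$, so the marginal cost across the rectangle does not exceed its top price. It follows that

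$$G(y')\ge G(y)-\chi\quad\text{whenever } y\le y' \text{ lie in the rectangle.} \tag{5.4}$$

The reflected statement holds before $o$. In particular, $G\ge-\chi$ on $\mathbf t$.

Let $z$ and $Y$ be as in Lemma 4.5, and let $x\in\mathbf t^\#\cap\mathbf d$. If $Y\le\Delta$, then Lemma 4.3(i) gives $G(x)\ge Y-\chi-2\Delta$.

Suppose next that $Y>\Delta$ and $z\gg o$; the case $z\ll o$ is symmetric. Write $\tilde z=(q,p)$, and let $z'=(q',p')$ be the last division point or end point at or before $\tilde z$. According to the coin, $\mathbf t$ contains $w=(q,p')$ or $w=(q',p)$. In both cases $w\le z$ and $G(w)\le G(\tilde z)$.

By (5.4), every point of $\mathbf t$ after $w$ has $G\ge G(w)-\chi$. For points in later rectangles we use here the fact that $G\ge G(\tilde z)$ at their lower left corners. Lemma 4.3(ii) gives $G(x)\ge G(w)-\chi-\Delta$. Now

$$G(q,p')+G(q',p)=G(\tilde z)+G(z')-(q-q')(p-p').$$

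Also $G(\tilde z)-G(z')\le\sigma(\tilde z)-\sigma(z')$, and the mean of this last quantity over $U$ is at most $h/2$. Thus the mean of $G(w)$ over $U$ and the coin is at least $Y-h/4-\chi/2$.

Averaging over the market as well, we find that some choice of $U$ and the coin gives

$$v^-(\mathbf t^\#)\ge v^*-h/4-3\chi/2-2\Delta .$$

Let $\Delta\to0$. Since $V\le M$, we have $h/4+3\chi/2=V/(8K)+O(MK^{-4/3})$.

*Part* (b). We construct a curve along which price and quantity contribute equally to the change in $G$. If $Q<q_M$, put $x_M=q_M-Q$ and $g(x)=C'(Q+x)$, and define

$$\pi(x)=x\Bigl(\frac{p_M}{x_M}+\int_x^{x_M}\frac{g(u)}{u^2}\,du\Bigr),\qquad0<x\le x_M .$$

Since $g$ is nondecreasing and at most $p_M$, we have $\pi\ge g$. Moreover $\pi(x_M)=p_M$, and $x\pi'=\pi-g$ almost everywhere. So the points $(Q+x,\pi(x))$ form a monotone curve in $W_+$ ending at $(q_M,p_M)$.

The reflection $(q,p)\mapsto(q_M-q,p_M-p)$ preserves the form of $G$, with contract quantity $q_M-Q$ and marginal cost $p_M-C'(q_M-\cdot)$. If $Q>0$, it gives a corresponding curve in $W_-$ starting at the origin. Adding a vertical segment at $q=Q$ produces an offer curve $\mathbf b$ from the origin to $(q_M,p_M)$.

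Let $r=G$ on $\mathbf b$ after $o$, and $r=-G$ before $o$. Then $r$ is continuous and nondecreasing from $-V_-$ to $V_+$, and along $\mathbf b$

$$dr=2|q-Q|\,dp=2|p-C'(q)|\,dq . \tag{5.5}$$

In particular, $r$ is constant on every section of $\mathbf b$.

Draw $r$ uniformly from $[-V_-,V_+]$, and let $z=(q,p)$ be the first point of $\mathbf b$ at that level. If $r>0$, let the residual demand be $q$ at prices below $p$ and $-\infty$ from $p$ on. If $r<0$, let it be $q_M+1$ at prices below $p$ and $q$ on $[p,p_M)$. In both cases $z\in\mathbf d$, so $v^*\ge R_0+\mathbb E\,G(z)$.

An offer $\mathbf t\in\Lambda_K$ is contained in $K$ horizontal lines and $K+1$ vertical lines, one of which is the left edge. Each line meets $\mathbf b$ at a single level. Call these levels, together with $0$, the *nodes*. The left edge gives the node $-V_-$, so the nodes divide $[-V_-,V_+]$ into at most $2K+2$ intervals. Almost surely $r$ is not a node. Let $r'$ be the nearest node to $r$ in the direction of $0$. We claim that every $y\in\mathbf t\cap\mathbf d$ satisfies

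$$G(z)-G(y)\ge|r-r'|/2 . \tag{5.6}$$

Suppose that $r>0$, and let $(q',p')$ be the last point of $\mathbf b$ at level $r'$. Since $z$ is on none of the lines, there are two possibilities.

The first is that $y$ has price $p$ and lies on one of the vertical lines to the left of $z$. Its quantity is then at most $q'$. As $C'\le p$ on $(0,q)$, equation (5.5) gives

$$G(z)-G(y)\ge\int_{q'}^q\bigl(p-C'(u)\bigr)\,du\ge(r-r')/2 .$$

The second is that $y$ has quantity $q$ and lies on one of the horizontal lines below $z$. Its price is then at most $p'$, and (5.5) gives

$$G(z)-G(y)\ge(q-Q)(p-p')\ge(r-r')/2 .$$

The case $r<0$ is the reflection of this, except that $y$ may also lie on the top edge with quantity at most $q$. There $G(y)\le0$, and (5.6) is immediate.

If the intervals have lengths $l_i$, then (5.6) and the Cauchy–Schwarz inequality give

$$v^*-v^+(\mathbf t)\ge\frac1{4V}\sum_il_i^2\ge\frac V{4(2K+2)} .\qquad\blacksquare$$

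## 6. An example

Take $q_M=p_M=1$, with no costs and no contract, so that $V=1$. Let $\tau$ be uniform on $[0,1]$. Suppose that demand is inelastic and equal to $\tau$, and that a large rival offers at price $\tau$. The rival's price thus rises with demand. The market distribution function is $\psi(q,p)=\max\{q,p\}$, which is Lipschitz continuous. The diagonal offer earns $\tau^2$ in every realization and is optimal, so $v^*=1/3$.

Consider an offer with at most $K$ steps. Let $A$ be the set of its jump prices and cumulative quantities, so that $|A|\le2K$. Almost surely the market clears either at quantity $\tau$ and a price in $A$ below $\tau$, or at price $\tau$ and a quantity in $A\cup\{0\}$ below $\tau$. The profit is therefore at most $\tau\lfloor\tau\rfloor_A$.

The set $A$ divides $[0,1]$ into at most $n=2K+1$ intervals. On each interval $[a,b]$,

$$\int_a^b\tau(\tau-a)\,d\tau\ge\frac12\Bigl(\int_a^b\sqrt\tau\,d\tau\Bigr)^2 .$$

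By the Cauchy–Schwarz inequality the loss is at least $2/(9n)$.

In the other direction, let the $j$th step be at price $(2j-1)/n$ and bring the total offered to $2j/n$. This offer earns exactly $\tau\lfloor\tau\rfloor_A$ almost surely, and integration gives

$$\frac2{9n}\le v^*-u_K\le\frac1{4n}+\frac1{12n^2}.$$

With ten steps the loss is between $0.0105$ and $0.0121$. So Lipschitz continuity of $\psi$ is not enough for a loss of order $K^{-2}$.

The general guarantee of Theorem 4.6(a) is $1/N_1(10)\approx0.0484$. It would be unchanged if $\tau$ had an atom at every rational number in $(0,1)$, in which case $\psi$ would have discontinuities at a dense set of prices.

## 7. Discussion

Theorem 3.3 shows that the ideal sharing rule gives the right benchmark without any regularity in the distribution of residual demand. Theorem 4.6 shows how close a generator with convex costs can come to this benchmark using the offers that a market accepts. The steps are placed at chosen levels of *profit* along the ideal curve, and the number of prices at which ties can occur plays no part in the bound. The construction starts from an ideal optimal curve, and we have not considered how to compute or estimate that curve.

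Some questions remain. We have proved exactness for each $K$ only when there is no contract. With a contract, we have the upper bounds of Theorem 4.6 and the exact asymptotic constant of Theorem 5.3. Corollary 4.7 uses mixed strategies, so the question in [3] about pure ε-equilibria is not settled here. Finally, our arguments depend on the ordering of the outcomes along a single offer curve, and they do not cover a generator offering at several nodes of a constrained network.

## References

[1] E. J. Anderson and A. B. Philpott, *Optimal offer construction in electricity markets*, Math. Oper. Res., 27 (2002), pp. 82–100.

[2] E. J. Anderson and H. Xu, *Necessary and sufficient conditions for optimal offers in electricity markets*, SIAM J. Control Optim., 41 (2002), pp. 1212–1228.

[3] E. J. Anderson and H. Xu, *ε-optimal bidding in an electricity market with discontinuous market distribution function*, SIAM J. Control Optim., 44 (2005), pp. 1391–1418.

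[4] D. Bergemann and K. H. Schlag, *Pricing without priors*, J. Eur. Econ. Assoc., 6 (2008), pp. 560–569.

[5] H.-P. Chao and R. Wilson, *Priority service: Pricing, investment, and market organization*, Amer. Econom. Rev., 77 (1987), pp. 899–916.

[6] A. N. Elmachtoub, V. Gupta, and M. L. Hamilton, *The value of personalized pricing*, Management Sci., 67 (2021), pp. 6055–6070.

[7] P. Holmberg, D. Newbery, and D. Ralph, *Supply function equilibria: Step functions and continuous representations*, J. Econom. Theory, 148 (2013), pp. 1509–1551.

[8] T. Hübner and G. Hug, *Package bids in combinatorial electricity auctions: Selection, welfare losses, and alternatives*, arXiv:2502.09420, 2025.

[9] M. O. Jackson and J. M. Swinkels, *Existence of equilibrium in single and double private value auctions*, Econometrica, 73 (2005), pp. 93–139.

[10] J. Kastl, *On the properties of equilibria in private value divisible good auctions with constrained bidding*, J. Math. Econom., 48 (2012), pp. 339–352.

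[11] P. D. Klemperer and M. A. Meyer, *Supply function equilibria in oligopoly under uncertainty*, Econometrica, 57 (1989), pp. 1243–1277.

[12] J. Nash, *Non-cooperative games*, Ann. of Math., 54 (1951), pp. 286–295.

[13] P. J. Neame, A. B. Philpott, and G. Pritchard, *Offer stack optimization in electricity pool markets*, Oper. Res., 51 (2003), pp. 397–408.

[14] M. Potfer, D. Baudry, H. Richard, V. Perchet, and C. Wan, *Improved learning rates in multi-unit uniform price auctions*, arXiv:2501.10181, 2025.

[15] L. K. Simon and W. R. Zame, *Discontinuous games and endogenous sharing rules*, Econometrica, 58 (1990), pp. 861–872.
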